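# A Short Proof of the Regret Bound for CFR with Imperfect Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

Lanctot, Gibson, Burch, Zinkevich and Bowling bounded the regret of Counterfactual Regret Minimization (CFR) in well-formed and skew well-formed games. This paper gives a short proof of their bounds, with their constants. It rests on one observation: an action that is best in hindsight at one of several merged information sets is nearly best at all of them. The regrets of the merged sets can therefore be added, with no rescaling. In well-formed games, and in skew games such as die-roll poker, this takes a few lines and improves the bound. A short case check covers the remaining games. The argument avoids two invalid steps in the original proof. We also show that the skew bound needs a normalization of its constants, available in every game, that the original statement leaves implicit.

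## 1 Introduction

A large extensive game is usually made smaller before it is solved, by merging information sets. The merged game often has imperfect recall. CFR [Zinkevich et al., 2008] can still be run on it, often with good results [Waugh et al., 2009], but its standard analysis no longer applies.

Lanctot et al. [2012] identified a class of games in which a guarantee survives. In a *skew well-formed* game, merged information sets have matching futures and nearly proportional payoffs. Their main theorem bounds the regret, measured in the unmerged game, of running CFR in the merged one. The proof estimates the positive parts of the cumulative regrets from above and below, bounds every merged set by the worst one, rescales that set to the best one, and compares the best one with the average.

Kroer and Sandholm [2016, 2018] later treated broader classes of abstractions. Their bounds weight errors by reach probabilities and can be much smaller. They are stated in different quantities and concern the equilibrium quality of a given profile. We are not aware of another proof of the regret bound itself.

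The proof given here uses a single action for all the merged sets. Their total regret then becomes the regret of that action in the merged game, which CFR controls directly. The only general facts needed are the regret matching bound and the decomposition of regret under perfect recall. The original proof cites versions of both; we prove them in Appendix B.

## 2 Background

We follow the notation of Lanctot et al. [2012]. Let $\Gamma$ be a finite extensive game with terminal histories $Z$. Fix a player $i$, with utility $u_i$ and information partition $\mathcal I_i$. Let $A(I)$ be the set of actions at $I$, and put
$$|A_i|=\max_{I\in\mathcal I_i}|A(I)|,\qquad \Delta_i=\max_{z,z'\in Z}\big(u_i(z)-u_i(z')\big).$$
As in that paper, no play visits an information set twice. We write $Z_I$ for the terminal histories that pass through $I$, and $z[I]$ for the prefix of $z$ lying in $I$.

Given a behavioral profile $\sigma$, let $\pi_i^\sigma(h)$ be the product of player $i$'s action probabilities along the history $h$. Let $\pi_{-i}^\sigma(h)$ be the product for all other players and chance, and $\pi_c(h)$ the product for chance alone. The product of player $i$'s probabilities from $h$ to $z$ is $\pi_i^\sigma(h,z)$. The sequence $X_{-i}(z)$ lists the other players' (information set, action) pairs along $z$. The sequence $X_i(h,z)$ lists those of player $i$ from $h$ onward, including her move at $h$. Both refer to the information sets of $\Gamma$.

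A game has **perfect recall** if any two histories in an information set share the same sequence of earlier information sets and actions of the player to move. A **perfect recall refinement** $\breve\Gamma$ of $\Gamma$ is a perfect recall game obtained by splitting information sets. The set $I$ splits into a family $\breve{\mathcal P}(I)$, whose members we call **pieces**.

A pure strategy $\sigma^*$ of player $i$ in $\breve\Gamma$ **allows** a piece $J$ if $\pi_i^{\sigma^*}(h)=1$ for $h\in J$. By perfect recall, this does not depend on the choice of $h$, and every piece is allowed by some pure strategy.

## 3 Example: Three Rooms

A one-player game will illustrate the definitions. The player enters one of three rooms and opens one of three boxes. In rooms 1 and 2 the boxes pay $w=(1,-1,-1)$. In room 3 they pay $(1-\xi)w$, where $0\le\xi\le1$. In $\breve\Gamma$ she knows which room she is in. In $\Gamma$ the rooms form one information set with three pieces.

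In the **dealt** version, chance picks the room uniformly, and every pure strategy allows all three pieces. In the **chosen** version, the player picks the room and then forgets it, and every pure strategy allows exactly one piece.

## 4 Counterfactual Regret Minimization

Let $\sigma^1,\dots,\sigma^T$ be profiles of $\Gamma$. The regret of player $i$ in $\breve\Gamma$ is
$$\breve R_i^T=\max_{\sigma'}\sum_{t=1}^T\big(u_i(\sigma',\sigma^t_{-i})-u_i(\sigma^t)\big),$$
where $\sigma'$ ranges over her strategies in $\breve\Gamma$.

Let $J$ be a set $I\in\mathcal I_i$ or one of its pieces. Its **counterfactual value** is
$$v_i(\sigma,J)=\sum_{z\in Z_J}q^\sigma_J(z)\,u_i(z),\qquad q_J^\sigma(z)=\pi^\sigma_{-i}(z)\,\pi_i^\sigma(z[J],z).\tag{1}$$
The weights $q_J^\sigma(z)$ sum to $\pi^\sigma_{-i}(J):=\sum_{h\in J}\pi^\sigma_{-i}(h)$, which does not depend on $\sigma_i$. The **counterfactual regret** of $a\in A(I)$ is
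$$r_J^t(a)=v_i(\sigma^t_{I\to a},J)-v_i(\sigma^t,J),$$
where $\sigma_{I\to a}$ plays $a$ at $I$ and agrees with $\sigma$ elsewhere. By (1), $r_I=\sum_{J\in\breve{\mathcal P}(I)}r_J$.

CFR in $\Gamma$ uses regret matching. It takes $\sigma^t(I,a)$ proportional to the positive part of $\sum_{t'<t}r_I^{t'}(a)$, and plays uniformly if all these positive parts vanish. We assume that player $i$ does this. The other players may use any strategies of $\Gamma$.

For the analysis only, add a null action $*$ with $\sigma_{I\to *}=\sigma$, so that $r^t_J(*)=0$. An **array** is a real family $r=(r^t(a))$, indexed by $t\le T$ and $a\in A(I)\cup\{*\}$, that vanishes at $*$. Define
$$\bar r(a)=\frac1T\sum_{t=1}^T r^t(a),\qquad m(r)=\max_a\bar r(a),\qquad \|r\|=\max_{t,a,b}\big(r^t(a)-r^t(b)\big).$$
Then $\|\cdot\|$ is a norm and $0\le m(r)\le\|r\|$. Write $m_J=m(r_J)$ and $\tau=\sqrt{|A_i|/T}$.

We use two standard facts. The first is the regret matching bound [Blackwell, 1956; Hart and Mas-Colell, 2000]:
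$$m(r_I)\le\tau\|r_I\|\qquad\text{for all }I\in\mathcal I_i.\tag{2}$$
The second is the regret decomposition [Zinkevich et al., 2008; Farina et al., 2019]. For some pure strategy $\sigma^*$ in $\breve\Gamma$,
$$\frac{\breve R_i^T}{T}\le\sum_{I\in\mathcal I_i}\ \sum_{J\in S_I}m_J,\qquad S_I=\{J\in\breve{\mathcal P}(I):\sigma^*\text{ allows }J\}.\tag{3}$$

## 5 CFR with Imperfect Recall

We state the bound first for exactly proportional payoffs and then in general. Both definitions are due to Lanctot et al. [2012]. Complete proofs are in Appendix A.

### 5.1 Well-formed Games

**Definition 1.** The game $\Gamma$ is **well-formed** with respect to $\breve\Gamma$ if the following holds for every player $i$, every $I\in\mathcal I_i$ and all $J,L\in\breve{\mathcal P}(I)$. There are a bijection $\phi:Z_J\to Z_L$ and constants $k_{JL},\ell_{JL}\ge0$ such that every $z\in Z_J$ satisfies

- (i) $u_i(z)=k_{JL}\,u_i(\phi(z))$;
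- (ii) $\pi_c(z)=\ell_{JL}\,\pi_c(\phi(z))$;
- (iii) $X_{-i}(z)=X_{-i}(\phi(z))$;
- (iv) $X_i(z[J],z)=X_i(\phi(z)[L],\phi(z))$.

Put
$$c_{JL}=k_{JL}\ell_{JL},\qquad C_I=\max_{J,L\in\breve{\mathcal P}(I)}c_{JL},\qquad K=\sum_{I\in\mathcal I_i}C_I.$$
For example, Three Rooms is well-formed when $\xi<1$. Its dealt version has $K=1/(1-\xi)$ and $|\mathcal I_i|=1$.

**Theorem 1.** *If $\Gamma$ is well-formed with respect to $\breve\Gamma$, then CFR in $\Gamma$ satisfies*
$$\frac{\breve R_i^T}{T}\le\frac{\Delta_i\min\{K,|\mathcal I_i|\}\sqrt{|A_i|}}{\sqrt T}.$$

**Proof sketch.** The array $r_I$ is a positive multiple of $r_J$ for every piece $J$. Inequality (2) is unchanged by scaling, so it holds at each piece. Now sum as in (3). ∎

Theorem 1 of Lanctot et al. has $K$ in place of the minimum.

### 5.2 Skew Well-formed Games

**Definition 2.** The game $\Gamma$ is **skew well-formed** with respect to $\breve\Gamma$ if Definition 1 holds with (i) weakened to
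$$|u_i(z)-k_{JL}\,u_i(\phi(z))|\le\delta_{JL}$$
for constants $\delta_{JL}\ge0$. Put $\delta_I=\max_{J,L\in\breve{\mathcal P}(I)}\delta_{JL}\ell_{JL}$.

Three Rooms is skew well-formed for every $\xi$, with all $k_{JL}=\ell_{JL}=1$ and $\delta_I=\xi$ at the merged set.

A piece is matched with itself by the identity, with $k_{JJ}=\ell_{JJ}=1$ and $\delta_{JJ}=0$. We read the definition in this way, as Lanctot et al. do when they specialize to perfect recall. The only consequence we use is
$$C_I\ge1\qquad\text{for all }I\in\mathcal I_i.\tag{4}$$
This excludes no game, and Section 6 shows that the theorem is false without it.

**Theorem 2.** *If $\Gamma$ is skew well-formed with respect to $\breve\Gamma$, with constants satisfying (4), then CFR in $\Gamma$ satisfies*
$$\frac{\breve R_i^T}{T}\le\frac{\Delta_iK\sqrt{|A_i|}}{\sqrt T}+\sum_{I\in\mathcal I_i}|\breve{\mathcal P}(I)|\,\delta_I.$$
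*If, moreover, for each $I\in\mathcal I_i$ some pure strategy allows all the pieces of $I$, then*
$$\frac{\breve R_i^T}{T}\le\frac{\Delta_i|\mathcal I_i|\sqrt{|A_i|}}{\sqrt T}+2\sum_{I\in\mathcal I_i}\Big(1-\frac1{|\breve{\mathcal P}(I)|}\Big)\delta_I.$$

**Proof sketch.** Suppose $s$ pieces of $I$ are allowed. The least likely of them is reached with probability at most $1/s$. It follows that its best action is within $2\delta_I/s$ of best at every piece. Adding over the pieces and applying (2) to this action gives the second bound. For the first bound, one also checks that the pieces that are not allowed cannot cancel too much of the sum. ∎

**Remarks.** The first bound is Theorem 2 of Lanctot et al. The second applies to their die-roll poker and its skewed variant, where a player can make the bets recorded in $I$ whatever her dice show. Both also bound the regret in $\Gamma$, since every strategy of $\Gamma$ is a strategy of $\breve\Gamma$.

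## 6 Discussion

Three Rooms explains why (4) is needed and why two steps of the original proof cannot be reused. Take $T=1$, so that play is uniform. In a room paying $w$, the first box is then worth $4/3$ more than the player's strategy.

*The normalization is necessary.* Consider the game consisting of room 1 alone. Read literally, Definition 2 lets us match its only piece with itself using $k=0$ and $\ell=\delta=1$. The first bound of Theorem 2 would then equal $1$, while the regret is $4/3$.

*Merged regrets can exceed the payoff range.* Inequality (2) of Lanctot et al. bounds the average regret at $I$ by $\Delta_i\sqrt{|A(I)|/T}$, and their Lemma A relies on this estimate. It can fail when a player forgets her own move, because $\pi_{-i}^\sigma(I)$ may then exceed $1$. In the chosen version with $\xi=0$, the regret at the merged set is $4>2\sqrt3$. Our (2) keeps the factor $\|r_I\|$. The case check in our Lemma A is needed only when no pure strategy allows all the pieces, as in this example.

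*Comparing two pieces costs a factor of two.* The original proof asserts that
$$|\bar r_J(a)^+-c_{JL}\bar r_L(a)^+|\le\delta_{JL}\ell_{JL},$$
where $y^+=\max\{y,0\}$. It obtains this by inserting an upper bound for $u_i$ into a sum whose coefficients have both signs. Take rooms 1 and 3 of the chosen version with $\xi=1$ and $k=\ell=\delta=1$. The left side is $4/3$ and the right side is $1$. Restoring the missing factor in that proof would double the additive term of the theorem. The common action recovers the stated constant.

Several ingredients come from earlier work. The matching of weights in (8) below is from Lanctot et al., and the case $s=1$ of Lemma A is their averaging argument. Kroer and Sandholm [2016, Proposition 1 and Theorem 1] compare pieces with the factor of two and weight errors by reach along a pure strategy. The scale invariance of regret matching is well known. So is the principle that a maximizer of one function nearly maximizes any nearby function; see, for example, Singh and Yee [1994]. Our contribution is to apply that principle at the least likely piece, and to account for the pieces that are not allowed.

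## 7 Conclusion

The regret bound for skew well-formed games holds because merged information sets nearly agree on a best action. This gives a direct proof with the original constants. It also removes the dependence on the scaling factors in all well-formed games, and in all skew well-formed games where the pieces of each information set can be allowed together. We have not determined whether $K$ can be replaced by $|\mathcal I_i|$ in every skew well-formed game.

## Appendix A

We first bound the inner sum of (3) by a statement about arrays, and then verify its hypotheses in the game.

**Lemma A.** *Let $(r_J)_{J\in P}$ be $n$ arrays and let $S\subseteq P$. Let $\Delta,\delta\ge0$, $\tau>0$, $C\ge1$, $p_J\in[0,1]$ and $c_{JL}\in[0,C]$. Suppose that*

- *(a) $\|r_J\|\le\Delta p_J$ for all $J$, and $\sum_{J\in S}p_J\le1$;*
- *(b) $\|r_J-c_{JL}r_L\|\le2\delta p_L$ for all $J,L$;*
- *(c) $\sum_{J\in P}\bar r_J(a)\le\tau\sum_{J\in P}\|r_J\|$ for all $a$.*

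*Then $x:=\sum_{J\in S}m_J\le C\tau\Delta+n\delta$. If $S=P$, then $x\le\tau\Delta+2(1-1/n)\delta$.*

**Proof.** We may assume $s=|S|\ge1$. Put $\eta=2\delta/s$. Choose $O\in S$ with $p_O\le1/s$, and let $a$ maximize $\bar r_O$. By (b), for every $L\in P$ and every action $b$,
$$\bar r_L(a)-\bar r_L(b)\ge c_{LO}\big(\bar r_O(a)-\bar r_O(b)\big)-\eta.$$
Taking $b$ to be a maximizer of $\bar r_L$, and then $b=*$, gives
$$\bar r_L(a)\ge\max\{m_L,\ c_{LO}m_O\}-\eta.\tag{5}$$
There is no loss at $O$ itself, so $x\le\sum_{J\in S}\bar r_J(a)+(s-1)\eta$. By (c) and (a),
$$x\le\tau\Delta+(s-1)\eta+\sum_{L\notin S}d_L,\qquad\text{where }d_L=\tau\|r_L\|-\bar r_L(a).\tag{6}$$
If $S=P$, the last sum is empty and both claims follow.

Now let $s<n$. If $s=1$, use (c) to find $L$ with $\bar r_L(a)\le\tau\|r_L\|\le\tau\Delta$. Then (b) gives $x=\bar r_O(a)\le C\tau\Delta+2\delta$, which suffices since $n\ge2$.

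So let $s\ge2$, and note that $\eta\le\delta$. By (a) and (b), every $L\in P$ satisfies
$$x\le C\,s\,m_L+2s\delta p_L\qquad\text{and}\qquad s\|r_L\|\le c_{LO}\Delta+2\delta.\tag{7}$$
Since $x\le\Delta$ by (a), we may assume $C\tau\Delta+n\delta<\Delta$, and hence $\tau<1$. By (7) at $O$, we may also assume $s\,m_O>\tau\Delta$. Then $\tau\|r_L\|\le c_{LO}m_O+\eta$, so (5) gives $d_L\le2\eta\le2\delta$. Thus (6) proves the claim if $n=s+1$. It also proves the claim if $d_L\le\delta$ for all $L\notin S$.

Otherwise $n\ge s+2\ge4$, and some $L$ has $d_L>\delta$. For this $L$, (5) gives
$$\max\{m_L,\ c_{LO}m_O\}<\tau\|r_L\|-(\delta-\eta).$$

- If $c_{LO}\ge C\tau$, then $s\,m_O\le\tau(c_{LO}\Delta+2\delta)/c_{LO}\le\tau\Delta+2\delta/C$. So (7) at $O$ gives $x\le C\tau\Delta+4\delta$.
- If $c_{LO}<C\tau$, then $s\|r_L\|\le C\tau\Delta+2\delta\le\Delta$, and hence $s\,m_L\le\tau\Delta-(s-2)\delta$. As $C\ge1$, (7) at $L$ gives $x\le C\tau\Delta+(s+2)\delta$.

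Both bounds are at most $C\tau\Delta+n\delta$. ∎

**Proof of Theorem 2.** Fix $I\in\mathcal I_i$. Take $P=\breve{\mathcal P}(I)$, $\Delta=\Delta_i$, $\delta=\delta_I$, $C=C_I$ and $p_J=\max_t\pi^{\sigma^t}_{-i}(J)$. Let $S$ be the set of pieces allowed by an arbitrary pure strategy $\sigma'$ in $\breve\Gamma$.

Conditions (ii), (iii) and (iv) match, respectively, the factors of chance, of the other players and of player $i$ in the weights (1). So for every profile $\sigma$ of $\Gamma$,
$$q_J^\sigma(z)=\ell_{JL}\,q_L^\sigma(\phi(z)),\qquad\text{and hence}\qquad\pi^\sigma_{-i}(J)=\ell_{JL}\,\pi_{-i}^\sigma(L).\tag{8}$$

*(a)* For fixed $t$, the values $v_i(\sigma^t_{I\to a},J)$ are nonnegative combinations of utilities with the same total weight, which is at most $p_J$. Thus $\|r_J\|\le\Delta p_J$. By (8), a single round $t$ attains all the maxima $p_J$. Under $(\sigma',\sigma^t_{-i})$, each $J\in S$ is reached with probability $p_J$. These events are disjoint because no play visits $I$ twice, so $\sum_{J\in S}p_J\le1$. Every piece is allowed by some pure strategy, so also $p_J\le1$ for all $J$.

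*(b)* By (8) and Definition 2,
$$|v_i(\sigma,J)-c_{JL}v_i(\sigma,L)|\le\ell_{JL}\sum_{z\in Z_J}q_L^\sigma(\phi(z))\,\big|u_i(z)-k_{JL}u_i(\phi(z))\big|\le\delta_I\,\pi^\sigma_{-i}(L).$$
Apply this to $\sigma^t_{I\to a}$ and to $\sigma^t_{I\to b}$, and use the triangle inequality.

*(c)* This follows from (2), since $r_I=\sum_Jr_J$.

Lemma A with $S=S_I$, summed over $I$ in (3), gives the first bound. For the second, enlarge each $S_I$ in (3) to $\breve{\mathcal P}(I)$, which is valid because $m_J\ge0$, and use the case $S=P$. ∎

**Proof of Theorem 1.** The verification of (a) and (b) above did not use (4). With $\delta=0$, (b) says that $r_L=c_{LJ}r_J$. Hence $r_I=\big(1+\sum_{L\ne J}c_{LJ}\big)r_J$ for each piece $J$. Dividing (2) by this factor gives $m_J\le\tau\|r_J\|\le\tau\Delta_ip_J$, so $\sum_{J\in S_I}m_J\le\tau\Delta_i$. If $C_I<1$, then $r_J=c_{JJ}r_J$ forces $r_J=0$. Each $I$ therefore contributes at most $\min\{1,C_I\}\,\tau\Delta_i$ to (3). ∎

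## Appendix B

For completeness, here are the usual proofs of the two facts from Section 4.

**Proof of (2).** Work in $\mathbb R^{A(I)}$ with the Euclidean norm $|\cdot|$, and let $y^t$ be the coordinatewise positive part of $\sum_{t'\le t}r_I^{t'}$. No play visits $I$ twice, so $\sum_a\sigma^t(I,a)\,r_I^t(a)=0$. The vector $y^{t-1}$ is a multiple of $\sigma^t(I,\cdot)$ and is therefore orthogonal to $r_I^t$. It follows that
$$|y^t|^2\le|y^{t-1}+r_I^t|^2=|y^{t-1}|^2+|r_I^t|^2\le|y^{t-1}|^2+|A_i|\,\|r_I\|^2.$$
Hence $T\,m(r_I)\le|y^T|\le\sqrt{T|A_i|}\,\|r_I\|$. ∎

**Proof of (3).** Expected utility is affine in the distribution played at each piece. So the maximum defining $\breve R_i^T$ is attained by a pure strategy $\sigma^*$.

Fix $t$ and $z\in Z$, and let player $i$ move at $h_1,\dots,h_d$ along $z$. Let $\alpha_j$ and $\beta_j$ be the probabilities of her $j$th move under $\sigma^*$ and $\sigma^t$. Then
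$$\prod_j\alpha_j-\prod_j\beta_j=\sum_{j=1}^d(\alpha_1\cdots\alpha_{j-1})(\alpha_j-\beta_j)(\beta_{j+1}\cdots\beta_d).$$
The first factor is $1$ if $\sigma^*$ allows the piece containing $h_j$, and $0$ otherwise. Multiply by $\pi_{-i}^{\sigma^t}(z)u_i(z)$, sum over $z$, and group the terms by piece. This gives
$$u_i(\sigma^*,\sigma^t_{-i})-u_i(\sigma^t)=\sum_{I\in\mathcal I_i}\sum_{J\in S_I}r^t_J\big(\sigma^*(J)\big).$$
Averaging over $t$ gives (3). ∎
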